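# A converse to uniform stability for noisy gradient dynamics with dataset-dependent diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which learning rules can be computed by the SDE model of SGD with gradient-covariance noise. The losses have a Lipschitz data-fit part and curvature in $[\mu,L]$, with $\mu$ of either sign, and the dimension is unrestricted. Let $\tau$ be the ratio of learning rate to batch size, and let $\lambda=\max\{0,(\tau(L-\mu)-2)_+^2/(8\tau)-\mu\}$. For fixed $\tau$, replacing $k$ of the $n$ samples moves the solution at time $T\ge1$ by $O(Te^{\lambda T}\sqrt{k/n})$. We prove a converse for $5\le T=O(\log n)$, up to factors $n^{o(1)}$. Every bounded deterministic rule with this stability, defined on the $n$-element subsets of a finite sample space, is output exactly by the SDE of some such loss, with high probability. The output is a block of coordinates if $\tau(L-\mu)\le2$ or $\lambda=0$, and passes through a fixed pooling map otherwise. For these horizons and $1/n\le\tau=O(1)$, the same construction shows that the worst generalization gap up to time $T$ is $n^{o(1)}\min\{1,e^{\lambda T}\sqrt{\tau/n}\}$. In particular, on non-convex losses and at arbitrarily small fixed learning rates, the SDE can overfit while both SGD and gradient flow still generalize.

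*Keywords:* Algorithmic stability; stochastic modified equations; universality; lower bounds.

*AMS Subject Classification 2010:* 60H10, 68Q32, 90C31.

## 1 Introduction

A stable algorithm generalizes [5], and stochastic gradient descent (SGD) on smooth strongly convex losses is stable at rate $1/n$ [9]. SGD is often studied through its stochastic modified equation [12], a diffusion with the mean and covariance of the mini-batch gradient. Experiments suggest that noise with the right covariance reproduces the test error of SGD [6, 18].

Stability bounds for dynamics with data-dependent noise appear in [7, 10]. Our starting point is the work of Morlando [14], who treats the gradient-covariance diffusion without assuming non-degeneracy. The bound in [14] has order $n^{-1/2}$, and its contraction rate decreases with the learning rate. Whether a better coupling gives a generalization gap of order $1/n$ is left open there.

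We consider the more general question of whether the diffusion obeys any restriction besides stability. Our results are as follows.

1. **Stability characterizes the deterministic outputs of the diffusion.** We prove a stability bound for the replacement of $k$ samples (Theorem 1) and a converse (Theorem 2). For a fixed learning rate, logarithmic horizons and datasets of distinct points in a finite sample space, the two match rule by rule, up to $n^{o(1)}$.

2. **The exponent of the worst-case gap is determined for every curvature range.** This covers bounded $\tau\ge1/n$ and logarithmic horizons (Theorem 3). It yields the exact critical learning rate and the leading constant of the overfitting time. Shortly after that time, the diffusion can output any rule bounded by a small constant.

3. **The converse requires a large dimension.** A different coupling gives average stability $O(\sqrt d/n)$ in dimension $d$ at fixed horizon, without non-degeneracy (Proposition 2). So the question of [14] has a positive answer in fixed dimension and a negative answer uniformly in the dimension.

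The closest universality results that we know are those of Abbe and Sandon [2] and Abbe et al. [1], who simulate learning algorithms by discrete gradient methods on specially designed networks. Here the curvature range is prescribed, the loss may be strongly convex, and the simulation reaches the limit set by stability.

Several ingredients have earlier sources. Storing the sample in the weights is used in lower bounds for non-smooth convex optimization [3, 13, 17], and Livni [13] combines it with convex interpolation. Our interpolation lemma adapts the criterion of [16]. Coordinates indexed by binary patterns go back to the counterexample in [15], and mean-square instability of linearized SGD is studied in [19]. Theorem 1 combines the coupling of [14] with co-coercivity, as used for SGD in [9, 11].

## 2 Setting and assumptions

The loss is $l(w,z)=l_0(w,z)+\frac{\mu_0}2\|w\|^2$ on $\mathbb R^d\times\mathscr Z$. We write $\hat R_S$ for the empirical risk of $S=(z_1,\dots,z_n)$ and $R$ for the population risk. For learning rate $\eta$ and batch size $b$, put $\tau=\eta/b$. The dynamics is

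$$dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt{\frac\tau n}\sum_{j=1}^n\big(\nabla l(w_t,z_j)-\nabla\hat R_S(w_t)\big)\,dB^j_t,\qquad w_0=0,\tag{1}$$

with independent Brownian motions $B^j$. This is the model of [14, Proposition 1(i)]. Its law does not depend on the order of the samples. A bar over an indexed quantity denotes its average over $j$. Matrices that form part of the state carry the Frobenius norm.

### 2.1 Assumptions

Fix $\rho>0$, $\mu_0\ge0$ and $\mu\le\mu_0<L$.

**Assumption 1.**

- **(A1) Curvature.** Each $l(\cdot,z)$ is $C^1$, and both $l(\cdot,z)-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-l(\cdot,z)$ are convex.
- **(A2) Bounded data-fit gradient.** $\|\nabla l_0(w,z)\|\le\rho$ for all $w,z$, and $l_0(0,\cdot)$ is integrable.

We call such losses *admissible*. They satisfy the hypotheses of [14], and (1) has a unique strong solution. Variation of constants and (A2) give

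$$(\mathbb E\|w_t\|^2)^{1/2}\le\rho t+\rho\sqrt{\tau t}.\tag{2}$$

Set $\varphi_\kappa(t)=\int_0^te^{-\kappa u}du$ and

$$\ell=L-\mu,\qquad h=\Big(\frac\ell2-\frac1\tau\Big)_+,\qquad\kappa_*=\mu-\frac{\tau h^2}2,\qquad\lambda=\max(-\kappa_*,0).$$

For gradient flow, $\tau=0$, we put $h=0$.

For finite $\mathscr Z$, let $\mathcal S$ be the family of its $n$-element subsets. A *rule* is a map $A:\mathcal S\to\mathbb R^m$. Its size and sensitivity are

$$\|A\|_\infty=\max_S\|A(S)\|,\qquad[A]=\max_{S\ne S'}\frac{\|A(S)-A(S')\|}{\sqrt{|S\setminus S'|/n}}.$$

The denominator is the Hellinger distance between the two empirical measures.

**Definition 1 (Realizable rule).** A rule $A$ is *realizable within time $T$* if there are an admissible loss in some dimension $d$, a time $t\le T$ and a 1-Lipschitz readout $\Gamma:\mathbb R^d\to\mathbb R^m$ with $\Gamma(0)=0$, none depending on $S$, such that

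$$\mathbb P\big(\Gamma(w_t)=A(S)\big)\ge\tfrac34\qquad\text{for every }S\in\mathcal S.$$

### 2.2 The stability bound

**Theorem 1 (Replacement of $k$ samples).** *Let the loss be admissible and $\tau\ge0$. Let $w,w'$ solve (1) with the same Brownian motions, on datasets that differ in $k$ positions. Then, for all $t\geq0$,*

$$(\mathbb E\|w_t-w_t'\|^2)^{1/2}\le2\rho(1+\tau\ell)\frac kn\,\varphi_{\kappa_*}(t)+2\rho\sqrt{\frac{\tau k}n\,\varphi_{2\kappa_*}(t)}.\tag{3}$$

*Proof.* Put $\Delta=w-w'$ and $u_j=\nabla l(w,z_j)-\nabla l(w',z_j')-\mu\Delta$. The mean minimizes the mean squared deviation, so the Itô drift of $\|\Delta\|^2$ is at most

$$-2\mu\|\Delta\|^2+\frac1n\sum_jq(u_j),\qquad q(u)=-2\langle\Delta,u\rangle+\tau\|u-h\Delta\|^2.$$

Since $2(1+\tau h)\ge\tau\ell$, we have $q(u)\le\tau h^2\|\Delta\|^2$ whenever $\|u\|^2\le\ell\langle\Delta,u\rangle$. By (A1) and co-coercivity, this applies to $u_j$ if $z_j=z'_j$.

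It also applies to $u=(\mu_0-\mu)\Delta$. Each of the other $k$ vectors $u_j$ lies within $2\rho$ of this one, so

$$q(u_j)\le\tau h^2\|\Delta\|^2+4\rho(1+\tau\ell)\|\Delta\|+4\tau\rho^2.$$

The diffusion coefficients are bounded, so the stochastic integral has mean zero. Thus $D(t)=\mathbb E\|\Delta_t\|^2$ satisfies

$$D'\le-2\kappa_*D+2b_1\sqrt D+b_2^2,\qquad D(0)=0,\tag{4}$$

with $b_1=2\rho(1+\tau\ell)k/n$ and $b_2=2\rho\sqrt{\tau k/n}$.

For $\iota>0$, let $y=b_1\varphi_{\kappa_*}+(\iota e^{-2\kappa_*t}+b_2^2\varphi_{2\kappa_*})^{1/2}$. Then $y>0$, and $y^2$ satisfies the reverse differential inequality. Where $D\ge y^2$ we have $\sqrt D-y\le(D-y^2)/y$, so Gronwall's lemma gives $(D-y^2)_+=0$. Letting $\iota\downarrow0$ shows that (4) implies

$$\sqrt D\le b_1\varphi_{\kappa_*}+b_2\sqrt{\varphi_{2\kappa_*}},\tag{5}$$

which is (3). □

**Remark 1.** For this class, [14] gives the rate $\mu-\frac12\tau\ell_0^2$, where $\ell_0=\max(\mu_0-\mu,L-\mu_0)\ge\ell/2$. This is at most $\kappa_*$. For $\tau\ell\le2$, Theorem 1 shows that the noise costs no contraction.

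### 2.3 The converse

Fix $\tau_{\max},\Theta>0$ and $\epsilon\in(0,1)$. We work in the range

$$1/n\le\tau\le\tau_{\max},\qquad5\le T\le\Theta\log n.\tag{6}$$

Constants, and the meaning of "large $n$", depend only on $\rho,\mu,\mu_0,L,\tau_{\max},\Theta,\epsilon$. An event is *negligible* if its probability is $O(n^{-11})$.

Put $\sigma=n^{-\epsilon/10}$ and $C_0=1+\ell+\tau_{\max}\ell$. Fix a curvature margin $\gamma$ such that

$$0<\gamma<\min\Big\{\frac14,\frac{L-\mu_0}3\Big\},\qquad C_0\gamma\Theta\le\frac\epsilon{10}.$$

Then $e^{-C_0\gamma T}\ge\sigma$. Write $\mathcal I=[\mu+\gamma,L-\gamma]$.

We will prescribe the loss only on a set that the trajectory is unlikely to leave. The following lemma extends it to the whole space.

**Lemma 1 (Extension).** *Let $f:E\to\mathbb R$ and $g:E\to\mathbb R^d$ be defined on a nonempty set $E\subset\mathbb R^d$, with $\|w\|,|f(w)|,\|g(w)\|\le R_1$ on $E$. Suppose that for all $w,w'\in E$, with $\Delta=w'-w$, some symmetric $H$ with spectrum in $\mathcal I$ satisfies*

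$$\begin{aligned}\|g(w')-g(w)-H\Delta\|&\le\tfrac\gamma{10}\|\Delta\|,\\ \big|f(w')-f(w)-\langle g(w),\Delta\rangle-\tfrac12\langle\Delta,H\Delta\rangle\big|&\le\tfrac\gamma{10}\|\Delta\|^2.\end{aligned}\tag{7}$$

*Then some function $l$ satisfying (A1) has $l=f$ and $\nabla l=g$ on $E$. Moreover, $l-\frac{\mu_0}2\|\cdot\|^2$ is Lipschitz with a constant depending only on $R_1,\mu,\mu_0,L$.*

*Proof.* Put $\tilde f=f-\frac\mu2\|w\|^2$, $\tilde g=g-\mu w$ and $\tilde H=H-\mu I$. We claim that

$$\tilde f(w')\ge\tilde f(w)+\langle\tilde g(w),w'-w\rangle+\frac1{2\ell}\|\tilde g(w')-\tilde g(w)\|^2.\tag{8}$$

Indeed, $\frac12(\tilde H-\tilde H^2/\ell)\succeq\frac\gamma4I$, and each of the two errors in (7) costs at most $\frac\gamma{10}\|\Delta\|^2$.

Let $\nu=\mu_0-\mu\in[0,\ell)$. If $\nu>0$, add to $E$ all points with $\|w\|\ge R_2$, setting $\tilde f=\frac\nu2\|w\|^2$ and $\tilde g=\nu w$ there. Inequality (8) holds between two new points. Between an old point and a new point $w$, in either order, its slack is $\frac\nu2(1-\nu/\ell)\|w\|^2-O(1+\|w\|)$. This is positive if $R_2$ is a large constant.

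Define

$$\Phi(v)=\sup_{w\in E}\Big\{\tilde f(w)+\langle\tilde g(w),v-w\rangle+\frac{\|\tilde g(w)\|^2}{2\ell}\Big\},\qquad\tilde l(w)=\min_v\Big\{\Phi(v)+\frac\ell2\|w-v\|^2\Big\}.$$

For $w'\in E$, (8) says that the supremum at $v'=w'-\tilde g(w')/\ell$ is attained at $w'$. Hence $\tilde g(w')\in\partial\Phi(v')$, and $v'$ is the minimizer defining $\tilde l(w')$. The Moreau envelope $\tilde l$ therefore has value $\tilde f$ and gradient $\tilde g$ on $E$. It is convex with $\ell$-Lipschitz gradient. Take $l=\tilde l+\frac\mu2\|\cdot\|^2$.

If $\nu=0$, the slopes defining $\Phi$ are bounded, so $\tilde l$ is Lipschitz. If $\nu>0$, the function $\tilde l-\frac\nu2\|\cdot\|^2$ vanishes outside the ball of radius $R_2$, so its gradient is bounded by $\ell R_2$. □

The next proposition is the core of the argument. The noise first records the dataset in auxiliary coordinates. A potential shared by all samples then moves the remaining coordinates to a prescribed function of the dataset. Because that potential is shared, it adds no noise.

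**Proposition 1 (Loading a rule).** *There are constants $r,s\in(0,1]$ such that the following holds under (6), for large $n$ and any finite $\mathscr Z$. Let $a:\mathcal S\to\mathbb R^N$ take unit values, and let $r_0>0$ satisfy*

$$r_0\le\sigma,\qquad r_0[a]\le\sigma^3\sqrt\tau.\tag{9}$$

*Let $\alpha\in\mathcal I$, and let $M_z$ be symmetric matrices such that $\alpha I+M_z$ has spectrum in $\mathcal I$.*

*Then there is an admissible loss on $\mathbb R^{d_0}\times\mathbb R^N$, with $l(0,z)$ independent of $z$, that has the following property. For each $S\in\mathcal S$ there are an adapted process $\zeta_t\in[0,1]$ and a solution on $t\ge3$ of*

$$dY=-(\alpha I+\zeta_t\bar M)Y\,dt+\zeta_t\sqrt{\frac\tau n}\sum_j(M_{z_j}-\bar M)Y\,dB^j,\qquad Y_3=r_0e^{-3\alpha}a(S),\tag{10}$$

*such that, outside a negligible event:*

- *$\zeta_t=1$ for all $t\ge5$;*
- *the last block of $w_t$ equals $sY_t$ at every $t\in[5,T]$ for which $\sup_{3\le u\le t}\|Y_u\|\le r$.*

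*In addition, one can arrange either of the following.*

*(a) $d_0\le Cn\log|\mathscr Z|$.*

*(b) For the uniform distribution on $\mathscr Z$, on the same event and at the same times,*

$$R(w_t)-\hat R_S(w_t)\ge\frac{s^2}2\big\langle Y_t,(\mathbb E_zM_z-\bar M)Y_t\big\rangle.$$

*Proof.* *Step 1: coordinates.* Choose vectors $e_z\in\mathbb R^q$ such that

$$\tfrac12\sum_zx_z^2\le\Big\|\sum_zx_ze_z\Big\|^2\le\tfrac32\sum_zx_z^2\tag{11}$$

whenever at most $2n$ of the real numbers $x_z$ are nonzero. Such vectors exist with $q\le Cn\log|\mathscr Z|$ [4], and we use them for (a). For (b) we use the standard basis of $\mathbb R^{\mathscr Z}$.

Let $K=3+\lceil120/\epsilon\rceil$. In the middle third of $(\mu_0,L)$, choose a number $\alpha_0$ and the $K$ distinct entries of a diagonal matrix $\Lambda$. These numbers are positive and lie in $\mathcal I$.

The state is $w=(X,c,Y)\in\mathbb R^{q\times K}\times\mathbb R\times\mathbb R^N$. The coordinate $c$ serves as a clock, with nominal value $\hat c(t)=1-e^{-\alpha_0t}$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ below $\hat c(3)$ and to $1$ above $\hat c(4)$. With $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^K$, define

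$$Q_z(w)=\tfrac12\operatorname{tr}(X\Lambda X^\top)-\sigma e_z^\top X\mathbf 1+\tfrac{\alpha_0}2(c-1)^2+\tfrac12\langle Y,(\alpha I+\zeta(c)M_z)Y\rangle.$$

The set of *records* of $S$ is

$$\mathcal X_S=\Big\{\sum_{z\in S}e_zx_z^\top:\ x_z\in\mathbb R^K,\ \|x_z\|\ge\sigma^2\sqrt{\tau/n}\text{ for all }z\in S\Big\}.$$

Let $X\in\mathcal X_S$ and $X'\in\mathcal X_{S'}$. Applying (11) to each column gives $\|X-X'\|\ge\sigma^2\sqrt{\tau|S\setminus S'|/n}$. So a record determines its dataset, and by (9),

$$r_0\|a(S)-a(S')\|\le\sigma\|X-X'\|.\tag{12}$$

*Step 2: the shared potential.* Fix a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $y(t)=\chi(t)e^{-\alpha t}$ and $\psi=\dot y+\alpha y$. The function $\psi$ vanishes outside $[1,2]$. Let $E=E_1\cup E_2$, where

$$\begin{aligned}E_1&=\{(X,\hat c(t),r_0y(t)a(S)):\ 0\le t\le3,\ S\in\mathcal S,\ \|X\|\le1,\ X\in\mathcal X_S\text{ if }t\ge\tfrac12\},\\E_2&=\{(X,c,Y):\ \|X\|\le1,\ \hat c(\tfrac52)\le c\le2,\ \|Y\|\le r\}.\end{aligned}$$

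On $E_1$, prescribe the value and gradient

$$V=-r_0^2\int_0^t\psi\dot y,\qquad G=(0,0,-r_0\psi(t)a(S)).$$

On $E_2$, prescribe $V=-r_0^2\int_0^2\psi\dot y$ and $G=0$. These definitions are unambiguous and agree on $E_1\cap E_2$. We claim that, for $w,w'\in E$ and $\Delta=w'-w$,

$$\|G(w')-G(w)\|\le C\sigma\|\Delta\|,\qquad|V(w')-V(w)-\langle G(w),\Delta\rangle|\le C\sigma\|\Delta\|^2.\tag{13}$$

If $|c-c'|\ge\min\{\hat c(1)-\hat c(\frac12),\hat c(\frac52)-\hat c(2)\}$, this follows from $|V|+\|G\|\le Cr_0$. If both clocks are at most $\hat c(1)$, or both are at least $\hat c(2)$, the left sides vanish.

In the remaining case, both points lie in $E_1$ with times $t,t'\in(\frac12,\frac52)$, and $|t-t'|\le C|c-c'|$. Write $a=a(S)$ and $a'=a(S')$. Then

$$\|G(w')-G(w)\|\le Cr_0\big(|t-t'|+\|a-a'\|\big).$$

Since $a$ and $a'$ are unit vectors,

$$V(w')-V(w)-\langle G(w),\Delta\rangle=r_0^2\int_t^{t'}\big(\psi(t)-\psi(u)\big)\dot y(u)\,du-\frac{r_0^2}2\psi(t)y(t')\|a-a'\|^2.$$

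Now (13) follows from (12).

*Step 3: the loss.* For large $n$ we have $\|Y\|\le r$ throughout $E$. The only non-quadratic term of $Q_z$ is $\frac12\zeta(c)\langle Y,M_zY\rangle$, and $\|M_z\|_{\rm op}\le\ell$. On $\{\|Y\|\le r\}$, its $c$-derivative is $Cr$-Lipschitz in $(c,Y)$, and its $Y$-gradient is $Cr$-Lipschitz in $c$.

Given $w,w'\in E$, let $H$ be block diagonal, with blocks $X\mapsto X\Lambda$, $\alpha_0$ and $\alpha I+\zeta(c)M_z$. Its spectrum lies in $\mathcal I$. For $f=Q_z+V$ and $g=\nabla Q_z+G$, the left sides of (7) are at most $C(r+\sigma)\|\Delta\|$ and $C(r+\sigma)\|\Delta\|^2$.

Choose $r$ small enough for Lemma 1 to apply, and let $F_z$ be the resulting extension. Set

$$l(w,z)=s^2F_z(w/s).$$

This scaling preserves (A1) and the regularizer. It multiplies the data-fit gradient bound and the solution of (1) by $s$. So $l$ is admissible for a small constant $s$. Since $0\in E$, the value $l(0,z)$ does not depend on $z$.

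*Step 4: the noise writes a record.* Let $(X_t,c_t,Y_t)$ solve (1) for the losses $Q_z$, with the additional drift $(0,0,r_0\psi(t)a(S))$. There is no explosion, because $X$ and $Y$ have coefficients of linear growth and those of $c$ are $O(1+|c|+\|Y\|^2)$. The first block is

$$X_t=\sigma\sqrt{\frac\tau n}\sum_je_{z_j}(U^j_t)^\top,\qquad dU^j=\big(-\Lambda U^j+(\tau n)^{-1/2}\mathbf 1\big)dt-\mathbf 1\,d(B^j-\bar B).$$

Each $U^j$ is a stable Ornstein–Uhlenbeck process with bounded coefficients. By Gaussian tail bounds, outside a negligible event, all $U^j$ have norm at most $\log n$ on $[0,T]$ and oscillate by at most $\sigma$ on subintervals of $[0,3]$ of length $\sigma^3$. In particular, $\|X_t\|\le1$ on $[0,T]$.

The covariance of $U^j_t$ is

$$\Big(1-\frac1n\Big)\int_0^te^{-\Lambda u}\mathbf 1\mathbf 1^\top e^{-\Lambda u}\,du.$$

Exponentials with distinct rates are linearly independent, so this matrix is uniformly positive definite for $t\ge\frac12$. Thus $\mathbb P(\|U^j_t\|\le2\sigma)\le C\sigma^K$. A union bound over $j$ and a grid of mesh $\sigma^3$ costs $Cn\sigma^{K-3}=O(n^{-11})$. Outside a negligible event, therefore, $\|U_t^j\|\ge\sigma$ for all $j$ and all $t\in[\frac12,3]$. This means that $X_t\in\mathcal X_S$ on that interval.

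*Step 5: identification of the trajectory.* On $[0,3]$ we have exactly $c_t=\hat c(t)$ and $Y_t=r_0y(t)a(S)$. Afterwards $Y$ solves (10) with $\zeta_t=\zeta(c_t)$.

The additional drift and the diffusion coefficient of the clock are $O(\|Y\|^2)$. For every $v\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give the dimension-free bounds

$$\mathbb E\sup_{[3,5]}\|Y_t\|^{2v}\le C_vr_0^{2v},\qquad\mathbb E\sup_{[3,5]}|c_t-\hat c(t)|^v\le C_vr_0^{2v}.$$

Taking $v$ large shows that $\sup_{[3,5]}|c_t-\hat c(t)|\le\sigma$ outside a negligible event. Then $\hat c(4)<c_5<1$. From time $5$ on, the clock solves $\dot c=\alpha_0(1-c)$, and $\zeta_t=1$.

Stop the process when it first violates the conditions defining $E_1$ with the current $t$ and $S$ (for $t\le3$), or those defining $E_2$ (for $t\ge3$). Until then $\nabla F_z=\nabla Q_z+G$ along the path. The term $G$ cancels from the noise and supplies exactly the additional drift. By pathwise uniqueness, $w_t=s(X_t,c_t,Y_t)$ up to this stopping time. Outside the negligible events above, only the condition $\|Y\|\le r$ can fail before $T$. This proves the main assertion and (a).

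For (b), only two terms of the prescribed loss depend on $z$. The term containing $M_z$ gives the stated expression. The linear term contributes a nonnegative multiple of $\langle\sum_jU^j_t,\mathbf 1\rangle$. The noise cancels in $\sum_jU^j$, so this vector has nonnegative entries. □

When $\tau\ell>2$, the noise can amplify the loaded vector faster than the drift alone. To use this, set

$$\ell'=\ell-2\gamma,\quad p=\max\{h/\ell,\gamma\},\quad\alpha=\mu+\gamma+\ell'p,\quad\lambda'=\tfrac12\tau\ell'^2p(1-p)-\alpha.\tag{14}$$

Here $\gamma\le p\le\frac12$. Since $\frac12\tau h(\ell-h)-h-\mu=-\kappa_*$, we have $\lambda'\ge-\kappa_*-C_0\gamma$. Hence

$$e^{\lambda'T}\ge\sigma e^{\lambda T}\qquad\text{if }\lambda>0.\tag{15}$$

Let $Y$ consist of blocks $Y(\beta)$ indexed by $\beta\in\{0,1\}^{\mathscr Z}$, and let $M_z$ multiply $Y(\beta)$ by $\ell'(\beta_z-p)$. Then $\alpha I+M_z$ has spectrum in $\mathcal I$.

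**Lemma 2 (Amplification).** *Use these $\alpha$ and $M_z$ in Proposition 1. Suppose that under the probability weights $\|a(S)(\beta)\|^2$, the variables $(\beta_z)_{z\in S}$ are independent Bernoulli$(p)$.*

*Then $Y_t(\beta)=\omega_t(\beta)Y_3(\beta)$, where $\omega_t(\beta)>0$ depends on $\beta$ only through $(\beta_z)_{z\in S}$. Outside a negligible event, for all $t\in[3,T]$,*

$$C_1^{-1}\le\frac{\|Y_t\|}{r_0e^{\lambda't}}\le C_1,\qquad|\langle Y_t,\bar MY_t\rangle|\le C\frac{\log^3n}n\|Y_t\|^2.$$

*Proof.* Write $\beta_j=\beta_{z_j}$, $\xi=\bar\beta-p$ and $v=p(1-p)$. Put

$$I_t=\int_3^t\zeta_u\,du,\qquad J_t=\int_3^t\zeta_u^2\,du,\qquad Z^j_t=\int_3^t\zeta_u\,dB^j_u.$$

Each block of (10) is a linear equation with scalar coefficients. We have $\frac1n\sum_j(\beta_j-\bar\beta)^2=v+(1-2p)\xi-\xi^2$, so its solution is given by

$$\omega_t^2=\exp\Big(-2\alpha(t-3)-\tau\ell'^2vJ_t+\sum_j\theta_j(\beta_j-p)\Big)\,F,\qquad F=e^{\tau\ell'^2J_t\xi^2},$$

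where

$$\theta_j=2\ell'\sqrt{\tau/n}\,(Z^j_t-\bar Z_t)-\frac{2\ell'I_t+\tau\ell'^2(1-2p)J_t}n.$$

By the exponential martingale inequality, $\max_j\sup_{t\le T}|Z_t^j|\le\log^2n$ outside a negligible event. Up to the first violation of this bound, the martingale

$$\frac1n\sum_j(Z^j_t-\bar Z_t)^2-\Big(1-\frac1n\Big)J_t$$

has quadratic variation $O(n^{-1}\log^5n)$. So it stays in $[-1,1]$ outside a negligible event. By Proposition 1 we may also assume $J_t=t+O(1)$. Then, uniformly in $t$,

$$\max_j|\theta_j|=O\Big(\frac{\log^2n}{\sqrt n}\Big),\qquad\sum_j\theta_j=O(\log n),\qquad\sum_j\theta_j^2=4\tau\ell'^2J_t+O(1).$$

Fix such a path. Let $\mathbb E^\theta$ denote expectation under the product Bernoulli law tilted by $\exp\sum_j\theta_j(\beta_j-p)$. The logarithm of its normalizing constant is

$$\frac v2\sum_j\theta_j^2+O\Big(\sum_j|\theta_j|^3\Big)=2v\tau\ell'^2J_t+O(1).$$

Moreover, $\mathbb E^\theta\xi=\frac1n\sum_j(v\theta_j+O(\theta_j^2))=O(n^{-1}\log n)$.

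By Hoeffding's inequality, $|\xi|\le2n^{-1/2}\log n$ except with tilted probability at most $2e^{-2\log^2n}$. Since $1\le F\le n^C$ always, we get $\mathbb E^\theta|F-1|=O(n^{-1}\log^3n)$. It follows that

$$\frac{\|Y_t\|^2}{\|Y_3\|^2}=e^{2\lambda't+O(1)},\qquad\frac{\langle Y_t,\bar MY_t\rangle}{\|Y_t\|^2}=\ell'\,\frac{\mathbb E^\theta[\xi F]}{\mathbb E^\theta F}=O\Big(\frac{\log^3n}n\Big).\qquad\square$$

We can now prove the main result.

**Theorem 2 (Converse to stability).** *There is a constant $c_1>0$ such that the following holds under (6), for large $n$, every finite $\mathscr Z$ and every $m$. Every rule $A:\mathcal S\to\mathbb R^m$ with*

$$\|A\|_\infty\le A_0:=\min\{c_1,\,n^{-\epsilon}e^{\lambda T}\},\qquad[A]\le n^{-\epsilon}\sqrt\tau\,e^{\lambda T}$$

*is realizable within time $T$, with success probability at least $1-n^{-10}$. The readout does not depend on $A$.*

*If $\tau\ell\le2$ or $\lambda=0$, the readout is a projection onto $m$ coordinates, and $d\le m+Cn\log|\mathscr Z|$.*

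*Proof.* Define the unit vectors

$$\tilde a(S)=\frac1{2A_0}\Big(A(S),\sqrt{4A_0^2-\|A(S)\|^2}\Big)\in\mathbb R^{m+1}.$$

They satisfy $[\tilde a]\le[A]/A_0$. Since $n^{-\epsilon}=\sigma^{10}$, conditions (9) hold for $\tilde a$ and large $n$ whenever

$$r_0\le CA_0\,\sigma^{-1}e^{-\lambda T}.\tag{16}$$

*Case 1: $\tau\ell\le2$ or $\lambda=0$.* Take $t=5$ if $\lambda=0$. Otherwise $\lambda=-\mu$, and we take $t=T$. Apply Proposition 1(a) with

$$a=\tilde a,\qquad M_z=0,\qquad\alpha=\mu+\gamma,\qquad r_0=2A_0e^{\alpha t}/s.$$

Condition (16) holds, and $Y_u=r_0e^{-\alpha u}\tilde a(S)$. On $[3,t]$ its norm is at most $\max\{r_0,2A_0/s\}$, which is at most $r$ if $c_1$ is small. So the last block of $w_t$ is $2A_0\tilde a(S)$, whose first $m$ coordinates are $A(S)$.

*Case 2: $\tau\ell>2$ and $\lambda>0$.* Let $\pi$ be the product Bernoulli$(p)$ law on $\{0,1\}^{\mathscr Z}$. Apply Proposition 1 and Lemma 2 with

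$$a(S)(\beta)=\sqrt{\pi(\beta)}\,\tilde a(S),\qquad r_0=2\sqrt2\,C_1A_0e^{-\lambda'T}/s.$$

We have $[a]=[\tilde a]$, and (16) follows from (15). If $c_1$ is small, Lemma 2 gives $\|Y_u\|\le r$ on $[3,T]$. It also gives $s\|Y_T\|\ge2\sqrt2A_0$.

For $i\le m+1$, let $Y^i$ be the vector of the $i$-th coordinates of all blocks, with positive and negative parts $Y^i_\pm$. The pooling map

$$\mathrm{Pool}(Y)_i=\frac{\|Y^i_+\|-\|Y^i_-\|}{\sqrt2}$$

is 1-Lipschitz. Every block of $Y_T$ is a positive multiple of $\tilde a(S)$, so $\mathrm{Pool}(sY_T)=s\|Y_T\|\tilde a(S)/\sqrt2$. Projecting onto the ball of radius $2A_0$ and deleting the last coordinate gives exactly $A(S)$. □

## 3 Consequences for realizability and generalization

**Corollary 1 (Characterization).** *Fix $\tau>0$ and $\theta>0$. For a sequence of rules $A_n$ on finite sample spaces, the following are equivalent.*

1. *For every $\epsilon>0$ and all large $n$, the rule $n^{-\epsilon}A_n$ is realizable within time $\theta\log n$.*
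2. *$\|A_n\|_\infty\le n^{o(1)}$ and $[A_n]\le n^{\lambda\theta+o(1)}$.*

*Proof.* Suppose that $A$ is realized at a time $t\le T$, where $T\ge1$. Under any coupling, the runs on $S$ and $S'$ both succeed with probability at least $\frac12$. Hence

$$\|A(S)-A(S')\|\le2\,\mathbb E\|w_t-w_t'\|.\tag{17}$$

Theorem 1 gives $[A]\le CTe^{\lambda T}$, and (2) gives $\|A\|_\infty\le CT$. Thus the first statement implies the second. The reverse implication is Theorem 2. □

Let $G_n(T)$ be the supremum of $\mathbb E[R(w_t)-\hat R_S(w_t)]$ over all dimensions, data distributions, admissible losses and times $t\le T$. Here $S$ is an i.i.d. sample of size $n$.

**Theorem 3 (Worst-case gap).** *Put $g_n=e^{\lambda T}\sqrt{\tau/n}$. There is a constant $c_2>0$ such that, under (6) and for large $n$,*

$$\min\{c_2,\,n^{-\epsilon}g_n\}\le G_n(T)\le CT\min\{1,g_n\}.$$

*Proof.* *Step 1: the upper bound.* Let $w'$ be the run with $z_1$ replaced by an independent copy. The usual exchange of samples [5, 14] writes the gap as $\mathbb E[l_0(w'_t,z_1)-l_0(w_t,z_1)]$. This is at most $\rho\,\mathbb E\|w_t-w'_t\|$. Now use (2), (3) and $1/n\le\sqrt{\tau/n}$.

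*Step 2: small $g_n$.* The loss $l_0(w,z)=\rho zw$, with $z$ uniform on $\{\pm1\}$, has gap $\rho^2\varphi_{\mu_0}(t)/n$. This proves the lower bound when $g_n\le\sigma^{-5}/n$. Assume from now on that $g_n>\sigma^{-5}/n$.

*Step 3: the rule.* Take the uniform distribution on a set $\mathscr Z$ of size $n^{10}$, and use the parameters (14). For $0<\delta\le\frac14$, let $\pi_S$ be the product Bernoulli law with parameter $p$ on $S$ and $p+\delta$ outside $S$. Set $a(S)(\beta)=\sqrt{\pi_S(\beta)}$.

Both parameters lie in $[\gamma,\frac34]$, so their affinity

$$\mathsf b=\sqrt{p(p+\delta)}+\sqrt{(1-p)(1-p-\delta)}$$

is at least $1-C\delta^2$. Since $\langle a(S),a(S')\rangle=\mathsf b^{\,2|S\setminus S'|}$, we get $[a]\le C_2\delta\sqrt n$. Choose $\delta=\min\{\frac14,\sigma^4g_n/C_2\}$, and

$$(t,r_0)=\begin{cases}(T,\ re^{-\lambda'T}/C_1)&\text{if }e^{\lambda T}\ge\sigma^{-2},\\(5,\ \sigma)&\text{otherwise.}\end{cases}$$

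In both cases $r_0\le\min\{\sigma,\sigma^{-1}e^{-\lambda T}\}$; the first case uses (15), which also gives $\lambda'>0$. Hence (9) holds. On the event of Lemma 2, $\|Y_u\|\le r$ on $[3,t]$. Moreover, $\|Y_t\|\ge1/C$ in the first case and $\|Y_t\|\ge\sigma/C$ in the second.

*Step 4: the gap.* For $z\notin S$, the factor $\omega_t$ does not depend on $\beta_z$. Therefore $\langle Y_t,M_zY_t\rangle=\ell'\delta\|Y_t\|^2$. Proposition 1(b) and Lemma 2 give

$$R(w_t)-\hat R_S(w_t)\ge\frac{s^2}2\Big(1-\frac n{|\mathscr Z|}\Big)\Big(\ell'\delta-C\frac{\log^3n}n\Big)\|Y_t\|^2\ge\frac{\delta\|Y_t\|^2}C,$$

because $\delta\ge1/(C\sigma n)$. The right side is at least $C^{-1}\min\{1,\sigma^4g_n\}$ in the first case and $C^{-1}\sigma^6g_n$ in the second. Both are at least $\sigma/(Cn)$.

A repeated sample or an exceptional Brownian event has probability $O(n^{-8})$. Since $l(0,z)$ does not depend on $z$, we always have $|R(w)-\hat R_S(w)|\le2\rho\|w\|$. By (2) and the Cauchy–Schwarz inequality, these events contribute $O(Tn^{-4})$ to the expectation. The claim follows because $n^{-\epsilon}=\sigma^{10}$. □

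**Corollary 2 (Overfitting time).** *Suppose that $1/n\le\tau\le\tau_{\max}$ and that $\lambda$ is bounded below by a positive constant. Put*

$$T_*=\frac{\log(n/\tau)}{2\lambda},$$

*and fix $\epsilon'\in(0,1)$. Then $G_n((1-\epsilon')T_*)\to0$. On the other hand, there is $c_3>0$ such that, for large $n$:*

- *$G_n((1+\epsilon')T_*)\ge c_3$;*
- *every rule on a finite sample space with $\|A\|_\infty\le c_3$ is realizable within time $(1+\epsilon')T_*$.*

*Proof.* At the two times, $g_n=(n/\tau)^{\mp\epsilon'/2}$. Apply Theorems 2 and 3 with $\epsilon=\epsilon'/4$, noting that $[A]\le2\sqrt n\|A\|_\infty$. □

**Remark 2 (Critical learning rate).** Let $\mu>0$ and fix $\eta$ and $b$. The rate $\kappa_*$ changes sign at

$$\eta_c=\frac{2b}{(\sqrt L-\sqrt\mu)^2}.$$

For $0<\eta<\eta_c$, Theorems 1 and 3 give $\sup_TG_n(T)=n^{-1/2+o(1)}$. So no coupling can give a dimension-free gap of order $1/n$ under the hypotheses of [14]. For $\eta>\eta_c$, Corollary 2 applies. If $\mu<0$, it applies at every fixed positive learning rate.

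We next show that large dimension is needed. The proof rotates the Brownian motion, as in the optimal coupling of Gaussian measures [8]. Let $P_t^S$ be the law of $w_t$ given $S$, and let $W_1$ be the Wasserstein distance.

**Proposition 2 (Dimension $d$, without non-degeneracy).** *Let the loss be admissible on $\mathbb R^d$, let $n\ge2$, and put $\varsigma=\rho\sqrt{8(d+2)}/n$. Let $(z_1,\dots,z_n,z')$ be exchangeable, and let $S'$ be $S$ with $z_1$ replaced by $z'$. Then*

$$\mathbb E\,W_1(P^S_t,P^{S'}_t)\le2\Big(\frac{4\rho}n+\tau\ell\varsigma\Big)\varphi_{\kappa_*}(t)+2\varsigma\sqrt{\tau\varphi_{2\kappa_*}(t)}.$$

*For i.i.d. samples, the absolute value of the expected gap is at most $\rho$ times this bound.*

*Proof.* Fix $S$ and $i$. Replace the $i$-th loss by the average of the other $n-1$ losses, which is again admissible. Let $w^\circ$ be the resulting process. Its law does not depend on $z_i$.

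Let $\Sigma(w)$ have columns $v_j=\nabla l(w,z_j)-\nabla\hat R_S(w)$, so that $\|v_j\|\le2\rho$. Let $\Sigma^\circ(w)$ be its analogue after the replacement, and let $e$ be the $i$-th basis vector of $\mathbb R^n$. Column $i$ of $\Sigma^\circ$ is zero, and column $j\ne i$ is $v_j+v_i/(n-1)$. Hence

$$\|\Sigma^\circ-\Sigma(I-ee^\top)\|_F\le\frac{2\rho}{\sqrt{n-1}}.$$

At the same point $w$, the two drifts differ by at most $4\rho/n$.

Write $e=\sin\vartheta_i\,x+\cos\vartheta_i\,x'$, where $\vartheta_i\in[0,\pi/2]$, and $x,x'$ are unit vectors in the row space and in the kernel of $\Sigma$. Let $O$ be the rotation of their plane that sends $x'$ to $e$, extended by the identity. If either component of $e$ vanishes, take $O=I$. Then

$$\|\Sigma-\Sigma(I-ee^\top)O\|_F=\tan(\vartheta_i/2)\,\|v_i\|\le2\rho\sin\vartheta_i.$$

Also $\sum_i\sin^2\vartheta_i=\operatorname{rank}\Sigma\le d$. So $\varsigma_i=n^{-1/2}\|\Sigma-\Sigma^\circ O\|_F$ satisfies $\frac1n\sum_i\varsigma_i^2\le\varsigma^2$ at every $w$.

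Drive $w^\circ$ by $\int O(w_t)\,dB_t$, which is a Brownian motion by Lévy's theorem. Put $\Delta_i=w-w^\circ$. We have $\|\Sigma^\circ(w)-\Sigma^\circ(w^\circ)\|_F\le\sqrt n\,\ell\|\Delta_i\|$. Together with the calculation in Theorem 1 for identical datasets, this bounds the drift of $\|\Delta_i\|^2$ by

$$-2\kappa_*\|\Delta_i\|^2+2\Big(\frac{4\rho}n+\tau\ell\varsigma_i\Big)\|\Delta_i\|+\tau\varsigma_i^2.$$

By the Cauchy–Schwarz inequality, $D=\frac1n\sum_i\mathbb E\|\Delta_i\|^2$ satisfies (4) with $b_1=4\rho/n+\tau\ell\varsigma$ and $b_2=\sqrt\tau\,\varsigma$. Apply (5), then exchangeability and the triangle inequality through the law of $w^\circ_t$. The bound on the gap follows as in Step 1 of Theorem 3. □

**Remark 3 (The dimension in Theorem 2).** Fix $0<\tau\le2/\ell$, and take $T=5$ and $|\mathscr Z|=2n$. Choosing signs at random shows that some scalar rule with values $\pm n^{-1/2-\epsilon}/C$ differs on at least half of the adjacent pairs of datasets. Theorem 2 realizes it in dimension $O(n\log n)$. By (17) and Proposition 2, applied to sampling without replacement, every realization needs $d\ge n^{1-2\epsilon}/C'$.

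## 4 Discussion and limitations

### Relation with discrete SGD and gradient flow

Run SGD with mini-batches drawn with replacement for $T/\eta$ steps, and suppose that $\eta\mu_0\le2$. Couple the runs on adjacent datasets through the same indices. They coincide unless the changed index is drawn, which has probability at most $T/(\tau n)$. In any case, their distance is at most $2\rho T$. So the gap of SGD is at most $2\rho^2T^2/(\tau n)$. If $T<\tau n/2$, the same coupling shows that SGD realizes only constant rules in the sense of Definition 1.

For gradient flow, Theorem 1 with $\tau=0$ bounds the gap by $2\rho^2\varphi_\mu(T)/n$.

Now let $\mu<0$, fix any small learning rate, and take $T=(1+\epsilon')\log n/(2|\mu|)$ with $0<\epsilon'<1$. On every admissible loss, SGD has gap $O(n^{-1}\log^2n)$ and gradient flow has gap $O(n^{-(1-\epsilon')/2})$. By Corollary 2, the diffusion can have a gap of constant order.

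Step 4 of Proposition 1 shows where the difference comes from. In unit time, every sample moves the diffusion by about $\sqrt{\tau/n}$. A sample moves gradient flow by about $1/n$, and SGD has not yet drawn most samples.

**Table 1.** Worst-case generalization gap for a fixed learning rate and $5\le T=O(\log n)$, ignoring factors $n^{o(1)}$. Here $\kappa\le\kappa_*$ is the rate in Remark 1 and $x_-=\max(-x,0)$.

| Dynamics | Upper bound | Lower bound proved here |
|---|---|---|
| SGD, $\eta\mu_0\le2$ | $1/n$ | |
| Gradient flow | $e^{\mu_-T}/n$ | |
| Diffusion, [14] | $e^{\kappa_-T}/\sqrt n$ | |
| Diffusion, Theorem 3 | $\min\{1,e^{\lambda T}/\sqrt n\}$ | matching |
| Diffusion in dimension $d$, Proposition 2 | $e^{\lambda T}\sqrt d/n$ | |

The results have the following limits.

- The converse concerns deterministic rules on datasets of distinct points in a finite sample space. Repeated points and randomized rules are not characterized.
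- Corollary 1 requires fixed $\tau$. When $\tau\to0$, the first term of (3) can dominate for large $k$. Theorems 2 and 3 do allow $\tau$ down to $1/n$.
- The losses are worst-case constructions. We control neither their third derivatives nor the cost of evaluating them.
- Case 2 of Theorem 2 and the lower bound in Theorem 3 use a dimension exponential in $|\mathscr Z|$.
- We do not determine the factors $n^{o(1)}$, or the behavior at $\kappa_*=0$ beyond logarithmic horizons.

## Conclusions

At a fixed learning rate and over logarithmic horizons, boundedness and Hellinger stability characterize, up to $n^{o(1)}$, the deterministic rules on distinct samples from a finite space that the gradient-covariance diffusion can realize. The construction also determines the exponent of the worst-case generalization gap, the critical learning rate and the overfitting time. A polynomially better dimension-free guarantee for this diffusion must therefore use properties of the loss beyond its gradient bound and curvature range.
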